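# Applying and Training Convolutional Neural Networks in Subpolynomial Quantum Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerenidis, Landman and Prakash gave quantum algorithms for the forward and backward passes of a convolutional neural network (CNN), with a polynomial speedup in the image size. We determine how large the speedup can be when kernels may be as large as the image. For an arbitrary image of $N$ pixels and an arbitrary kernel, we compute the convolution with an $\ell_\infty$ guarantee in time $N^{O(1/\log\log N)}$ per significant output pixel. Within the same time bound, and on arbitrary data, we train a convolution layer to compete with every kernel of bounded $\ell_1$ norm, and we train a deep CNN to an approximate stationary point. Classical algorithms need time $N^{1/2-o(1)}$ for these tasks. Our exponent is optimal up to a constant, unless Learning With Errors has a subexponential quantum algorithm. The main tool is a pooling operation on trigonometric polynomials that keeps their Fourier $\ell_1$ norm bounded.

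## 1 Introduction

The quantum CNN of Kerenidis, Landman and Prakash [1] rests on the observation that only the large entries of a feature map, or of a gradient, need to be read out. It estimates all inner products in superposition, then samples the large ones by amplitude amplification and $\ell_\infty$ tomography. Its running time remains polynomial in the number of pixels. The authors attribute this to the tomography between layers, and they describe a quantum-inspired classical algorithm that is only polynomially slower. This leaves open whether finding the large entries of a convolution admits a superpolynomial speedup, and whether training does.

Rattew et al. [2] later gave a coherent inference algorithm for residual networks on amplitude-normalized inputs. Its cost is polylogarithmic in the input size and exponential in the depth, and it does not address training. Without weight sharing, $\ell_1$-constrained regression has only a quadratic quantum speedup in the dimension [3].

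Superpolynomial speedups are known for special convolutions, in which one signal is a shifted copy of the other. Ettinger and Høyer [4] find a hidden shift with few queries and exponential postprocessing. Kuperberg [5] finds it in subexponential time, and Montanaro [6] applies this to pattern matching with vanishing noise. The closest result to ours is the recent algorithm of [7], which finds the shift of a *random* string under constant noise in time $N^{O(1/\log\log N)}$. The activations and error signals of a CNN are neither random strings nor shifts of each other. Their spectra can be very uneven, and their convolution can have many competing peaks.

These algorithms are related to the sieve of Blum, Kalai and Wasserman [8], as is ours. That sieve finds a correlated character when the frequencies are uniformly distributed [8, 9, 10]. For arbitrary distributions, Kalai, Mansour and Verbin [11] obtain a predictor that is not itself a character. In our setting a character is a pixel position, so we need the character itself. On the hardness side, Regev [12] reduces lattice problems to hidden shift algorithms that work by sampling cosets. We need a reduction that covers every algorithm with query access to the signals.

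## 2 Main results

Our algorithms make no assumption on the structure of the signals. We state the results here for constant precision. The formal version of the first is Theorem 5.1.

**Result 1 (Quantum convolution and pooling).** *Let an image $X$ with $N$ pixels and a kernel $K$ be stored in QRAM. Let $Y=X\star K$, $M=\|X\|\|K\|$ and $\epsilon>0$. There are a threshold $\gamma=N^{-o(1)}$ and quantum algorithms for the following tasks.*

1. *In time $N^{O(1/\log\log N)}$, find a pixel with $|Y(p)|\ge\gamma M$, or report correctly that $\|Y\|_\infty<\epsilon M$.*
2. *In time $(1+Z)\,N^{O(1/\log\log N)}$, output a classical tensor within $\epsilon M$ of $Y$ in $\ell_\infty$ norm. Here $Z$ is the number of pixels with $|Y(p)|\ge\gamma M$.*

More generally, for any fixed integer $a\geq 1$, we obtain time $N^{O(1/a)}$ with a constant threshold $\gamma$ and only $O(\log N)$ queries. The output is classical, so non linearities, pooling and further layers can follow as in [1].

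Because weights are shared, the gradient with respect to a kernel is also a convolution. This leads to Theorems 6.1 and 6.2.

**Result 2 (Quantum training).** *Given query access to any dataset of bounded images with $N$ pixels, a quantum algorithm does the following in time $N^{O(1/\log\log N)}$, up to factors polynomial in the number of channels and polylogarithmic in the number of images.*

1. *For one convolution layer and a smooth convex loss, it outputs a sparse kernel whose loss is within $\delta$ of that of every kernel of bounded $\ell_1$ norm.*
2. *For a CNN with smooth activations and up to $(\log N)^{1/10}$ layers, it descends from any sparse initialization to a point that is approximately stationary in all the weights.*

These bounds cover the whole training run. Section 7 shows that they cannot be improved much.

**Result 3 (Optimality).** *Each task in Results 1 and 2 needs classical time $\Omega(\sqrt{N/\log N})$, even with $\ell_2$-sampling access. A quantum algorithm with time $N^{o(1/\log\log N)}$ for any of them would solve Learning With Errors in dimension $d$, with polynomial modulus, in time $2^{o(d)}$.*

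The quantum lower bound already holds for the noisy shift of a random string, at every constant noise rate. So it also gives conditional optimality for the problem of [7].

Sections 3 and 4 fix notation. Section 5 treats the forward pass, Section 6 training, and Section 7 optimality. The two hardness proofs are in the appendices.

## 3 Classical convolutional neural networks

### 3.1 Tensors and the convolution product

Pixel positions form a group $G=\mathbb Z_{2^{n_1}}\times\dots\times\mathbb Z_{2^{n_r}}$ of order $N=2^n$. For images $r=2$. A tensor with $D$ channels is a function $G\times[D]\to\mathbb R$, and $\|\cdot\|$ is its Euclidean norm. The convolution product is
$$(x\star k)(p)=\sum_{t\in G,\ d\in[D]}x(t+p,d)\,k(t,d).$$
The usual zero-padded convolution of images takes this form after each side is padded to a power of two, which changes $N$ by a constant factor.

Layer $\ell$ has one kernel $K_q^\ell$ for each output channel $q$. It computes $Y_q^{\ell+1}=X^\ell\star K_q^\ell$ and then $X^{\ell+1}=f(Y^{\ell+1})$, possibly followed by pooling. Every layer has at most $D$ channels.

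### 3.2 Fourier expression

Let $\chi_\xi$ denote the characters of $G$. A *polynomial* is a function $u=\sum_\xi c_\xi\chi_\xi$, stored as the list of its nonzero terms. Its *Wiener norm* is $\|u\|_A=\sum_\xi|c_\xi|$. We have $\|u\|_\infty\le\|u\|_A$ and $\|u\bar v\|_A\le\|u\|_A\|v\|_A$.

A polynomial is invariant under translations by a subgroup $H$ exactly when all its characters are trivial on $H$. The next lemma is Maurey's sampling argument, which is applied to convolutions in [13].

**Lemma 3.1 (Sparsification).** *Let $\|u\|_A\le1$. In polynomial time we can compute $\tilde u$ with $m=O(\eta^{-2}\log(N/\Delta))$ terms, using only characters of $u$, such that $\|\tilde u\|_A\le1$. With probability at least $1-\Delta$, it satisfies $\|\tilde u-u\|_\infty\le\eta$.*

*Proof.* Draw $m$ frequencies with probabilities $|c_\xi|/\|u\|_A$, and average the functions $\|u\|_A(c_\xi/|c_\xi|)\chi_\xi$. Each is bounded by 1 and has mean $u$. By Hoeffding's inequality and a union bound, the failure probability is at most $4Ne^{-m\eta^2/4}$. ∎

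## 4 Quantum preliminaries

For a tensor $v$ with $\|v\|\le1$, write $|v\rangle=\sum_{t,d}v(t,d)|t,d\rangle$, without normalization. We call $v$ *$\alpha$-preparable* in time $T_0$ if a circuit of that cost, which can be controlled, maps $|0\rangle$ to
$$\alpha|0\rangle_{\rm flag}|v\rangle+|1\rangle_{\rm flag}|\text{garbage}\rangle .$$
We use two standard cases.

- If $X$ is stored in the QRAM data structure of [14], then $X/\|X\|$ is 1-preparable in polylogarithmic time, and $\|X\|$ is known.
- If the entries of $v$ are computable and at most $1/(\alpha\sqrt{ND})$ in absolute value, then $v$ is $\alpha$-preparable. Starting from the uniform superposition, compute the entry, rotate the flag, and uncompute.

Time counts gates, queries and classical operations. Real numbers are kept to enough bits that rounding is negligible. The lower bound uses the following facts.

**Theorem 4.1 (Polynomial method [15]).** *If a quantum algorithm makes $Q$ queries to a string of signs, the probability of any output event is a multilinear polynomial of degree at most $2Q$ in those signs.*

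**Theorem 4.2 (Bernstein's inequality [16]).** *If a finite sum $F(t)=\sum_jc_je^{i\lambda_jt}$ has real frequencies $|\lambda_j|\le\lambda$ and satisfies $|F|\le1$ on $\mathbb R$, then $|F^{(k)}|\le\lambda^k$ on $\mathbb R$.*

## 5 Forward pass

**Theorem 5.1 (Quantum convolution and pooling).** *Let $x$ and $k$ have norm at most 1 and be $\alpha$-preparable in time $T_0$, and let $y=x\star k$. For $0<\epsilon\le1$ and an integer $a\ge1$, put*
$$\gamma=(\epsilon/16)^{2^a},\qquad \mathcal T=T_0\cdot\mathrm{poly}\big(N^{1/a},\,1/\gamma,\,1/\alpha,\,\log(N/\Delta)\big).$$
*With probability at least $1-\Delta$, a quantum algorithm can do either of the following.*

*(a) In time $\mathcal T$, output a position $p$ with $|y(p)|\ge\gamma$ together with the sign of $y(p)$, or report correctly that $\|y\|_\infty<\epsilon$.*

*(b) In time $(1+Z)\mathcal T$, output a vector with at most $Z$ nonzero entries that is within $\epsilon$ of $y$ in $\ell_\infty$ norm. Here $Z=|\{p:|y(p)|\ge\gamma\}|$, which need not be known.*

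*In both cases the preparation circuits are used $O(\alpha^{-4}\gamma^{-2}\log(N/\Delta))$ times.*

> **Algorithm 1: Convolution and pooling**
>
> **Step 1: Quantum sampling.** Measure the image and the kernel jointly in the Fourier basis. This gives a short polynomial that is uniformly close to $y$.
>
> **Step 2: Pooling.** Alternate the operation of Lemma 5.3 with sparsification, over larger and larger windows, until the polynomial is constant.
>
> **Step 3: Unpooling.** Go back through the levels, each time choosing the best position in the current window.
>
> **Step 4: Readout.** Test the position found. For (b), repeat Steps 2 and 3 on the two halves of every region that passes the test.

### 5.1 Quantum sampling

The circuit is that of Ettinger and Høyer [4], applied to arbitrary signals.

**Lemma 5.2.** *For $0<\eta\le 1$, using $m=O(\alpha^{-4}\eta^{-2}\log(N/\Delta))$ preparations, we obtain a polynomial $\tilde y$ with at most $m$ terms. With probability at least $1-\Delta$, it satisfies $\|\tilde y-y\|_\infty\le\eta$ and $\|\tilde y\|_A\le3$.*

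*Proof.* Let $\hat x(\xi,d)=N^{-1/2}\sum_tx(t,d)\overline{\chi_\xi(t)}$. By Parseval's identity,
$$y=\sum_\xi\nu(\xi)\chi_\xi,\qquad \nu(\xi)=\sum_d\hat x(\xi,d)\overline{\hat k(\xi,d)}.$$
Controlled on a qubit in state $|+\rangle$, prepare $k$ or $x$. Then apply the Fourier transform to the position register. The component with flag 0 is
$$\tfrac{\alpha}{\sqrt2}\big(|0\rangle|\hat k\rangle+|1\rangle|\hat x\rangle\big).$$
Measure the flag and $\xi$. If the flag is 1, set $c=0$. Otherwise measure the control qubit with Pauli $X$ or Pauli $Y$, chosen at random. Let $c$ be the outcome $\pm1$ in the first case, and $i$ times the outcome in the second. Then
$$\mathbb E[c\,\mathbf 1_{\xi}]=\alpha^2\nu(\xi)/2,\qquad \mathbb E|c|\le\alpha^2.$$

Let $\tilde y$ be the average of $m$ independent copies of $2\alpha^{-2}c\chi_\xi$. Its mean is $y$. Its Wiener norm is at most the average of $2\alpha^{-2}|c|$, which has mean at most 2. Hoeffding's inequality and a union bound over $G$ give both claims. ∎

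The rest of the algorithm is classical. Any one value of $\tilde y$ is cheap to compute, but we cannot afford to look at all $N$ of them.

### 5.2 Pooling in the Fourier domain

Max pooling would reduce the number of positions while keeping the peaks. However, the result must have bounded Wiener norm if we are to sparsify it again. The following operation has this property.

Let $H\subseteq H'$ be subgroups of $G$ with $|H'/H|=B$, and let $u$ be $H$-invariant. Each character of $u$ restricts to one of the $B$ characters $\psi_1,\dots,\psi_B$ of $H'/H$. Split $u=u_1+\dots+u_B$ accordingly, and define
$$\mathrm{Pool}(u)=\sum_{i=1}^B\frac{|u_i|^2}{w_i},\qquad w_i=\|u_i\|_A+\frac1B .$$

**Lemma 5.3 (Pooling).** *If $\|u\|_A\le1$, then $\mathrm{Pool}(u)$ is $H'$-invariant and $\|\mathrm{Pool}(u)\|_A\le1$. Moreover, for every $p$,*
$$\frac12\max_{h\in H'}|u(p+h)|^2\ \le\ \mathrm{Pool}(u)(p)\ \le\ B\max_{h\in H'}|u(p+h)|^2. \tag{1}$$

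*Proof.* For $h\in H'$ we have $u_i(p+h)=\psi_i(h)u_i(p)$, so $|u_i|^2$ is $H'$-invariant. The Wiener norm of $\mathrm{Pool}(u)$ is at most
$$\sum_i\|u_i\|_A^2/w_i\le\sum_i\|u_i\|_A\le1.$$
Since $\sum_iw_i\le2$, the Cauchy–Schwarz inequality gives
$$|u(p+h)|^2\le\Big(\sum_i|u_i(p)|\Big)^2\le2\,\mathrm{Pool}(u)(p).$$
Since $1/w_i\le B$, the orthogonality of the $\psi_i$ gives
$$\mathrm{Pool}(u)(p)\le B\sum_i|u_i(p)|^2=\sum_{h\in H'/H}|u(p+h)|^2. \qquad∎$$

Forming $|u_i|^2$ subtracts frequencies that lie in the same class, as in the sieve of [8]. The weights are what make this work for an arbitrary spectrum. The term $\|u_i\|_A$ controls the norm when one class is heavy. The term $1/B$ guarantees that a large pooled value comes from a large value of $u$.

### 5.3 Iterated pooling and unpooling

Each level loses a factor $B$ in (1), and the product of these factors over all levels is $N$. But unpooling takes a square root at each level, so the losses do not accumulate.

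**Lemma 5.4.** *Let $u$ be a polynomial with $\|u\|_A\le1$, let $0<\theta\le1$, and let $a\ge1$. A randomized algorithm outputs a position $p$ in time polynomial in the length of $u$, $N^{1/a}$, $(4/\theta)^{2^a}$ and $\log(N/\Delta)$. If $\|u\|_\infty\ge\theta$, then with probability at least $1-\Delta$,*
$$|u(p)|\ge\tfrac12(\theta/4)^{2^a}.$$

*Proof.* Let $B=2^{\lceil n/a\rceil}$. Let $j_0\ge0$ be the least integer such that
$$\mu:=(\theta/4)^{2^{j_0+a}}\le1/B.$$
By minimality, $1/\mu\le\max\{B^2,(4/\theta)^{2^a}\}$. Put $J=j_0+a$, and choose subgroups
$$\{0\}=H_0=\dots=H_{j_0}\subseteq H_{j_0+1}\subseteq\dots\subseteq H_J=G$$
with consecutive indices at most $B$. The first $j_0$ levels have windows of size one and serve only to sharpen the peaks.

Set $u^{(0)}=u$. Obtain $u^{(j+1)}$ by pooling $u^{(j)}$ from $H_j$ to $H_{j+1}$ and sparsifying with error $\mu/4$. Then $u^{(j)}$ is $H_j$-invariant and has Wiener norm at most 1. For $j\ge1$ it has $O(\mu^{-2}\log(NJ/\Delta))$ terms, and pooling at most squares the number of terms. Assume that all sparsifications succeed, which has probability at least $1-\Delta$.

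*Going up.* By (1),
$$\|u^{(j+1)}\|_\infty\ge\tfrac12\|u^{(j)}\|_\infty^2-\mu/4.$$
Induction gives $\|u^{(j)}\|_\infty\ge4(\theta/4)^{2^j}$ for $j\le J$. In particular, the constant $u^{(J)}$ has modulus at least $4\mu$.

*Going down.* Set $p_J=0$. Let $p_j$ maximize $|u^{(j)}|$ on $p_{j+1}+H_{j+1}$. By $H_j$-invariance, this takes at most $B$ evaluations. Write $v_j=|u^{(j)}(p_j)|$. By (1),
$$v_j^2\ge\frac{v_{j+1}-\mu/4}{|H_{j+1}/H_j|}.$$
If $v_{j+1}\ge\mu/2$, then $v_j^2\ge\mu/(4B)\ge\mu^2/4$. Hence $v_j\ge\mu/2$ for every $j$.

For $j<j_0$ the index is 1, so $v_j^2\ge v_{j+1}/2$. Equivalently, $2v_j\ge\sqrt{2v_{j+1}}$. Therefore
$$2v_0\ge\mu^{2^{-j_0}}=(\theta/4)^{2^a},$$
and we output $p_0$. ∎

### 5.4 Readout

We can now prove Theorem 5.1. Apply Lemma 5.2 with $\eta=\gamma/2$, and put $u=\tilde y/3$ and $\theta=\epsilon/4$.

The restriction of $u$ to a coset of a subgroup is, after translation, a polynomial on that subgroup with Wiener norm at most 1. To *test* a coset, run Lemma 5.4 on this restriction. Accept if the position found satisfies $|\tilde y(p)|\ge3\gamma/2$. The test has two properties.

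- If the coset contains a point with $|y|\ge\epsilon$, then $|u|\ge(\epsilon-\gamma/2)/3\ge\theta$ at that point. Lemma 5.4 then finds $p$ with $|u(p)|\ge\gamma/2$, so the test accepts.
- If the test accepts, then $|y(p)|\ge\gamma$, and $y(p)$ has the sign of $\operatorname{Re}\tilde y(p)$.

Testing $G$ itself proves (a).

For (b) we search a tree, in the manner of Goldreich and Levin [17]. A chain of subgroups of index 2 arranges their cosets in a binary tree of depth $n$. Test the root, and test both children of every accepted node. The cosets at one depth are disjoint, so at most $Z$ of them are accepted. There are thus at most $1+2nZ$ tests.

Every position with $|y(p)|\ge\epsilon$ is an accepted leaf. Output $\operatorname{Re}\tilde y$ on the accepted leaves and zero elsewhere. The tree has fewer than $2N$ nodes, so it suffices to allow failure probability $\Delta/(4N)$ for each test and $\Delta/2$ for the sampling. ∎

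**Remark.** Some gap between $\epsilon$ and $\gamma$ is to be expected. On $G=\mathbb Z_2^n$, take $k(t,d)=(-1)^{\langle a_d,t\rangle}/\sqrt{ND}$ and $x(t,d)=(-1)^{b_d}k(t,d)$. Then $(1+y(p))/2$ is the fraction of the equations $\langle a_d,p\rangle=b_d$ that $p$ satisfies. Maximizing $y$ to any constant accuracy in time $N^{o(1)}$ would give a subexponential approximation scheme for Max-Cut.

### 5.5 Running time

Call a quantity *moderate* if it is at most $2^{n^{1/10}}$. For moderate $1/\epsilon$, choose $a=\lceil\frac12\log_2n\rceil$. Then
$$1/\gamma=2^{O(n^{3/5})},\qquad \mathrm{poly}(N^{1/a},1/\gamma)=N^{O(1/\log\log N)}. \tag{2}$$
This proves Result 1. For constant $\epsilon$, the choice $a=\lceil\log_2\log_2n\rceil$ gives $\mathcal T=N^{o(1)}$ with only $\mathrm{polylog}(N)$ queries.

For a full layer, apply Theorem 5.1(b) to each output channel $q$, with $M_q=\|X^\ell\|\|K_q^\ell\|$. Then apply any nonnegative 1-Lipschitz $f$ with $f(0)=0$, followed by max or average pooling on disjoint windows. Neither step increases the error $\epsilon M_q$ or the number of nonzero entries, and the result is written to QRAM.

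If $Z$ counts the entries of size at least $\gamma M_q$ over all channels, the layer costs
$$(D+Z)\,N^{O(1/\log\log N)}\,\mathrm{polylog}(D).$$
These costs add over the layers. As in [1], the error is measured against the exact layer applied to the input it actually received.

The error scale in [1] uses the largest norm of an image patch in place of $\|X^\ell\|$. The two agree up to a constant when the sides of the kernel are a constant fraction of those of the image. This is the regime in which [1] compares classical and quantum running times.

### 5.6 Variable summary

| Variable | Meaning |
|---|---|
| $N=2^n$, $D$ | number of pixels and of channels |
| $\epsilon$ | size above which an entry is never missed |
| $\gamma=(\epsilon/16)^{2^a}$ | size below which an entry is never reported |
| $a$ | number of pooling levels, with windows of size about $N^{1/a}$ |
| $Z$ | number of entries of size at least $\gamma$ |
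| $\alpha$, $\Delta$ | preparation amplitude and failure probability |

## 6 Quantum backpropagation and training

The dataset consists of $T$ images $X^0(i,\cdot,\cdot)$ with entries in $[-1,1]$, given by entry queries. The network has $L$ layers without pooling, and one output channel. Every kernel may use all $N$ positions. The activation satisfies $|f|,|f'|,|f''|\le1$, as $\tanh$ does. The loss is
$$\mathcal L=\frac1{TN}\sum_{i,t}\phi_{i,t}\big(Y^L(i,t)\big).$$
Each $\phi=\phi_{i,t}$ encodes a label. We assume that $\phi\ge0$, that $\phi(0)\le1$, and that $\phi'$ is 1-Lipschitz. This covers the square and logistic losses. Evaluating $f$, $f'$ or $\phi'$ counts as one operation. From $0\le\phi(u-\phi'(u))\le\phi(u)-\phi'(u)^2/2$ we get
$$\phi'(u)^2\le2\phi(u). \tag{3}$$

Let $E^\ell=TN\cdot\partial\mathcal L/\partial Y^\ell$ be the backpropagated error. Let $\sigma_q^\ell$ be the root mean square of its channel $q$ over all images and pixels.

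**Theorem 6.1 (Training a deep CNN).** *Start from a network with $\mathcal L\le1$ and at most $S_0$ nonzero weights, all in $[-1,1]$. Let $L\le n^{1/10}$, and let $S_0$ and $1/\epsilon$ be moderate. In time $D^2N^{O(1/\log\log N)}\mathrm{polylog}(TD)$, with probability at least $2/3$, Algorithm 2 outputs a network with $N^{o(1)}$ nonzero weights and no larger loss, such that*
$$\left|\frac{\partial\mathcal L}{\partial K_q^\ell(p,d)}\right|\le2\epsilon\max\{1,\sigma_q^{\ell+1}\}\qquad\text{for all }\ell,q,p,d. \tag{4}$$

**Theorem 6.2 (Training one layer globally).** *Let $L=1$ and let every $\phi_{i,t}$ be convex. Let $W\ge1$ and $0<\delta\le1$, with $6W/\delta$ moderate. Within the same time bound, with probability at least $2/3$, we obtain a kernel $K$ with $N^{o(1)}$ nonzero entries such that*
$$\mathcal L(K)\le\min_{\|K^*\|_1\le W}\mathcal L(K^*)+\delta.$$

The output kernel has $\ell_1$ norm $N^{o(1)}$, which may exceed $W$.

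> **Algorithm 2: Quantum training**
>
> Take $a$ and $\gamma$ as in (2). Put $\Lambda=S_0+3/\gamma$ and $\beta=4L\Lambda^{2L+1}$. Repeat the following steps.
>
> **Step 1: Normalization.** For each $\ell,q$, find $M_q^\ell$ between $\max\{1,\sigma_q^\ell\}$ and twice that value.
>
> **Step 2: Gradient search.** For each $\ell,q,d$, apply Theorem 5.1(a) to the function $p\mapsto(M_q^{\ell+1})^{-1}\,\partial\mathcal L/\partial K_q^\ell(p,d)$.
>
> **Step 3: Update.** If no search returns a position, stop. Otherwise move one returned weight by $\gamma/\beta$, against the sign of its derivative.

### 6.1 Gradients as convolution products

The chain rule gives $E^L=\phi'(Y^L)$ and
$$E^\ell(i,t,d)=f'\big(Y^\ell(i,t,d)\big)\sum_{p,q}K_q^\ell(p,d)\,E^{\ell+1}(i,t-p,q), \tag{5}$$
$$\frac{\partial\mathcal L}{\partial K_q^\ell(p,d)}=\frac1{TN}\sum_{i,t}X^\ell(i,t+p,d)\,E^{\ell+1}(i,t,q). \tag{6}$$
So the function in Step 2 is $x\star k$, where the image index $i$ acts as the channel and
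$$x=\frac{X^\ell(\cdot,\cdot,d)}{\sqrt{TN}},\qquad k=\frac{E^{\ell+1}(\cdot,\cdot,q)}{M_q^{\ell+1}\sqrt{TN}}.$$
Both tensors have norm at most 1.

Suppose the network has $S$ nonzero weights, of total $\ell_1$ norm at most $\Lambda$. Then $|Y^L|\le\Lambda$. By (3), $|\phi'(Y^L)|\le\sqrt2+\Lambda\le3\Lambda$, and by (5), $|E^\ell|\le3\Lambda^L$.

Any one entry of $X^\ell$ or $E^\ell$ can be computed by recursion with $(S+2)^{O(L)}$ operations. Hence $x$ and $k$ are $\alpha$-preparable with $\alpha=1/(3\Lambda^L)$, and no feature map has to be stored.

For Step 1, sample entries of $E^\ell$ to estimate $(\sigma_q^\ell)^2$ within $1/2$. Take $(M_q^\ell)^2$ to be this estimate plus 1.

### 6.2 Convergence and running time

We prove Theorem 6.1. Consider derivatives with respect to one weight, inside the ball where the total $\ell_1$ norm is at most $\Lambda$.

In the layer containing that weight, the entries of $Y$ have first derivative at most 1 in absolute value, and second derivative 0. One further layer turns bounds $(b_1,b_2)$ on these derivatives into $(\Lambda b_1,\Lambda(b_2+b_1^2))$. At the output they are therefore at most $\Lambda^L$ and $L\Lambda^{2L}$. It follows that the partial derivative of $\mathcal L$ is Lipschitz in that weight, with constant
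$$\Lambda^{2L}+3L\Lambda^{2L+1}\le\beta.$$

A returned weight has derivative at least $\gamma$ in absolute value. An update inside the ball thus lowers the loss by at least $\gamma^2/(2\beta)$. Since $0\le\mathcal L\le1$, there are at most $2\beta/\gamma^2$ such updates, and together they move the weights by at most $2/\gamma$. By induction, the next update also lies inside the ball.

The algorithm therefore stops. When it does, every search has reported a maximum below $\epsilon$, which gives (4).

The number of updates and the number of nonzero weights are both $\Lambda^{O(L)}$. Choose $\Delta$ for a union bound over all calls. The total time is
$$D^2\,\mathrm{poly}\big(N^{1/a},\Lambda^{L^2},\log(TND)\big).$$
By (2), $L^2\log\Lambda=O(n^{4/5})=o(n/\log n)$. This proves the theorem. ∎

### 6.3 Convex losses

For Theorem 6.2, start at $K=0$, take $\epsilon=\delta/(6W)$, and add a weight decay step.

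In each round, first estimate $g=\langle\nabla\mathcal L(K),K\rangle$ within $\delta/8$. This is the mean of $\phi'(Y^1)Y^1$, whose entries are at most $3\Lambda^2$ in absolute value, so sampling suffices. If the estimate is at least $3\delta/8$, replace $K$ by $(1-\tau)K$, where $\tau=\delta/(4\Lambda^2)$. Otherwise perform Steps 1 to 3.

When a decay step is taken, $g\ge\delta/4$. The step lowers the loss by at least
$$\tau g-\tau^2\Lambda^2/2\ge\delta^2/(32\Lambda^2).$$
So there are at most $32\Lambda^2/\delta^2$ decay steps. They increase neither the norm nor the support, and the analysis of Section 6.2 still applies.

At termination, $g\le\delta/2$. Also (3) gives $\sigma^1\le\sqrt2$, so (4) gives $\|\nabla\mathcal L\|_\infty\le3\epsilon$. By convexity,
$$\mathcal L(K)-\mathcal L(K^*)\le\langle\nabla\mathcal L(K),K-K^*\rangle\le\delta/2+3\epsilon W=\delta. \qquad∎$$

The theorem also covers a layer followed by the capped ReLU of [1], $f(u)=\min\{1,\max\{0,u\}\}$. For a label $z\in[0,1]$, use the matching loss [18]
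$$\phi(u)=\tfrac12+\int_0^u(f(v)-z)\,dv.$$
Suppose the labels are $f(X^0\star K^*)$ with $\|K^*\|_1\le W$. Then $K^*$ minimizes every term of the loss. Applying (3) to $\phi-\min\phi$ shows that $f(X^0\star K)$ has mean squared error at most $2\delta$, whatever the images are.

## 7 Optimality

Fix $0<\rho<1$. In the *noisy shift problem* [19], $x\in\{\pm1\}^{\mathbb Z_N}$ is uniformly random. Each $z(t)$ equals $x(t+s)$ times an independent sign of mean $\rho$. An algorithm with query access to $x$ and $z$ *finds the shift* if, for every $s$, it outputs a list containing $s$ with probability at least $1/2$.

For strings of signs, state preparation costs $O(1)$ queries and $\ell_2$ sampling is uniform sampling. Neither QRAM nor its classical analogue therefore gives more than query access.

We use the following form of Learning With Errors (LWE) [20]. Let $q$ be the power of two with $d^3\le q<2d^3$, and let $m=10d\log_2q$. The input consists of uniformly random $\mathbf a_1,\dots,\mathbf a_m\in\mathbb Z_q^d$ and the values
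$$b_r=\langle\mathbf a_r,\mathbf s\rangle+e_r\pmod q.$$
An algorithm *solves LWE* if it recovers $\mathbf s$ with probability at least $1/3$, for all fixed integer vectors $\mathbf s,\mathbf e$ with entries in $[-d,d]$. Such an algorithm also solves the usual problem with Gaussian secrets and errors of width $\Theta(\sqrt d)$ [20, 21]. The best known quantum algorithms for that problem take time $2^{\Theta(d)}$.

**Theorem 7.1.** *Fix $0<\rho<1$. If a quantum algorithm finds the shift in time $Q(N)$ for powers of two $N$, then for large $d$, LWE can be solved in quantum time $\mathrm{poly}(Q(q^d),d)$. In particular, $Q(N)=N^{o(1/\log\log N)}$ gives time $2^{o(d)}$.*

**Theorem 7.2.** *A classical algorithm that finds the shift takes time $\Omega(\sqrt N)$.*

The proofs are in Appendices A and B. To deduce Result 3, we show that an algorithm for any of our tasks with running time $o(\sqrt{N/n})$ finds the shift for $\rho=1/2$.

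Let $y=(x\star z)/N$ and $\Gamma(p,p')=(x\star x)(p-p')/N$. Each entry is a function of $2N$ independent signs, and one sign changes it by at most $4/N$. By McDiarmid's inequality, there is $\kappa=O(\sqrt{n/N})$ such that, with probability $1-o(1)$,
$$y(s)\ge\tfrac12-\kappa,\qquad |y(p)|\le\kappa\ \ (p\ne s),\qquad |\Gamma(p,p')|\le\kappa\ \ (p\ne p').$$

*Forward pass.* Take $\epsilon=1/4$ and any threshold $N^{-1/3}\le\gamma\le\epsilon$. Task (a) must return $s$. In task (b) we have $Z=1$, and the output must be nonzero at $s$.

*Training.* Take one image, one layer, and the losses $\phi_t(u)=(u-z(t))^2/2$. Then
$$\mathcal L(K)=\tfrac12+\tfrac12K^{\mathsf T}\Gamma K-\langle K,y\rangle.$$
By the time bound, the support $S$ of the output satisfies $|S|\kappa\le1/2$. Suppose $s\notin S$. The restriction of $\Gamma$ to $S$ is at least $I/2$, and the restriction of $y$ has norm at most $\sqrt\kappa$. So
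$$\mathcal L(K)\ge\tfrac12+\tfrac14\|K\|^2-\sqrt\kappa\,\|K\|\ge\tfrac12-\kappa.$$
The kernel with the single entry $1/2$ at $s$ has loss at most $3/8+\kappa$. Hence $K$ fails the guarantee of Theorem 6.2 for $W=1$ and $\delta=1/16$.

If $\mathcal L(K)\le1$, the same inequality gives $\|K\|=O(1)$. Then
$$|\partial\mathcal L/\partial K(s)|\ge y(s)-\sqrt\kappa\,\|K\|\ge\tfrac12-o(1).$$
Since $\sigma^1\le\sqrt2$, this violates (4) for $\epsilon=1/8$. In both training tasks, the support of a valid output therefore contains $s$. ∎

## 8 Conclusions

For large kernels, convolution layers can be applied and trained with a superpolynomial quantum speedup, by algorithms that work on every input. The quantum part is short and is measured after each use, so reading out between layers is compatible with such a speedup. What prevents polylogarithmic time is the hardness of lattice problems. If LWE requires exponential time, the exponent $1/\log\log N$ is the right one.

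The results have limits. They assume query or QRAM access and do not count the cost of loading the data. They are asymptotic, and the constants in the exponent are too large for current image sizes. For deep networks the guarantee is stationarity, and the lower bound is inherited from the case of one layer. It remains open whether the tradeoff between $N^{O(1/a)}$ and $\gamma=(\epsilon/16)^{2^a}$ is optimal for small $a$.

## Appendix A: Reduction from Learning With Errors

We prove Theorem 7.1. Put $N=q^d=2^n$, so that $m=10n$, and write $Q=Q(N)$ and $\mathrm{ex}(t)=e^{2\pi it}$.

From the LWE samples we build two signals that are sums of random waves. We then show that $Q$ quantum queries cannot distinguish them from a noisy shift instance. Step 1 combines sample amplification [9] with a variant of the dimension–modulus switch of [22]. Rounding Gaussians to signs and comparing them through small increments is in the spirit of [24].

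**Step 1: From $\mathbb Z_q^d$ to $\mathbb Z_N$.** Let $V=\{\mathbf v\in\mathbb Z^d:|v_i|<q/2\}$, with coordinates indexed from 0. Define
$$\iota(\mathbf v)=\sum_iv_iq^i\bmod N,\qquad \omega(\mathbf v)=\prod_i\big(1-2|v_i|/q\big).$$
Both $\iota$ and reduction modulo $q$ are injective on $V$. The hidden shift will be $s=\iota(\mathbf s)$.

Let $F(t)=\sum_{|v|<q/2}(1-2|v|/q)\,\mathrm{ex}(vt)\ge0$ be the Fejér kernel. Let $(\mathbf a,b)$ be the sum of a uniformly random subset of the LWE samples. Then draw $\xi\in\mathbb Z_N$ with probability
$$\frac1N\prod_{i=0}^{d-1}F\Big(\frac{\xi q^i}N-\frac{a_i}q\Big)=\frac1N\sum_{\mathbf v\in V}\omega(\mathbf v)\,\mathrm{ex}\Big(\frac{\xi\,\iota(\mathbf v)}N-\frac{\langle\mathbf a,\mathbf v\rangle}q\Big). \tag{7}$$
Factor $i$ depends only on the lowest $d-i$ digits of $\xi$ in base $q$, and it averages to 1 over the highest of these. So (7) is a probability distribution, and it can be sampled digit by digit in time $\mathrm{poly}(d)$.

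With the LWE samples fixed, define
$$g_0(p)=\mathbb E\,\mathrm{ex}(-\xi p/N),\qquad g_1(p)=\mathbb E\,\mathrm{ex}(b/q-\xi p/N).$$
By (7), both vanish outside $\iota(V)$. For $p=\iota(\mathbf v)$,
$$g_0(p)=\omega(\mathbf v)\prod_{r=1}^m\frac{1+\mathrm{ex}(-\langle\mathbf a_r,\mathbf v\rangle/q)}2,$$
$$g_1(p)=\omega(\mathbf v)\prod_{r=1}^m\frac{1+\mathrm{ex}\big((\langle\mathbf a_r,\mathbf s-\mathbf v\rangle+e_r)/q\big)}2 .$$
When $\mathbf v\ne0$ in the first formula, or $\mathbf v\ne\mathbf s$ in the second, each factor has mean square modulus $1/2$ over $\mathbf a_r$. Since $2^{-m}=N^{-10}$, with probability at least $1-2/N$ we have
$$|g_0(p)|\le N^{-4}\ \ (p\ne0),\qquad |g_1(p)|\le N^{-4}\ \ (p\ne s). \tag{8}$$
Assume (8) from now on. Because $\omega(\mathbf s)\ge1-2d^2/q$ and $\|\mathbf e\|_1/q=o(1)$, we also have $\zeta:=\operatorname{Re}g_1(s)=1-o(1)$.

**Step 2: Random waves.** Draw $(\xi,b)$ as above, and draw $\vartheta$ uniformly from $\{0,\frac14,\frac12,\frac34\}$. Define $h\in\mathbb R^{2N}$ by
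$$h(0,t)=\sqrt2\cos2\pi\Big(\vartheta+\frac{\xi t}N\Big),\qquad h(1,t)=\sqrt2\cos2\pi\Big(\vartheta+\frac{\xi t}N+\frac bq\Big).$$
This vector has mean zero. For $c\in\{0,1\}$ its covariances are
$$\mathbb E\,h(c,t')h(c,t)=\operatorname{Re}g_0(t'-t),\qquad \mathbb E\,h(0,t')h(1,t)=\operatorname{Re}g_1(t'-t).$$
Let $\mathcal G\in\mathbb R^{2N}$ be a centered Gaussian vector with unit variances, whose only nonzero correlations are $\zeta$ between $(0,t+s)$ and $(1,t)$. By (8), the covariance matrices of $h$ and $\mathcal G$ differ by at most $N^{-4}$ in each entry.

**Step 3: Rounding to signs.** Fix an odd trigonometric polynomial $\psi$ with $|\psi|\le1$ and $\mathbb E\,\psi(g)^2>\rho$ for a standard Gaussian $g$. A Fejér mean of $\operatorname{sign}(\sin u)$ of large enough constant degree $\lambda$ has these properties.

Given $w\in\mathbb R^{2N}$ and $\tau\in[0,1]$, draw independent signs $x(t)$ and $z(t)$ with means $\psi(w(0,t))$ and $\tau\psi(w(1,t))$. Let $\Phi(w)$ be the probability that the algorithm, run on these signs, outputs a list containing $s$.

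For $w=\mathcal G$, the pairs $(x(t+s),z(t))$ are independent and their signs are unbiased. They form exactly a noisy shift instance with parameter $\tau\rho'$. Since $\psi$ is $\lambda$-Lipschitz, for large $d$,
$$\rho'\ge\mathbb E\,\psi(g)^2-\lambda^2(1-\zeta)\ge\rho.$$

By Theorem 4.1, the success probability on a noisy shift instance is a polynomial of degree at most $2Q$ in its parameter. It is bounded by 1 on $[-1,1]$, so by Markov's polynomial inequality its derivative is at most $4Q^2$ in absolute value. We try every $\tau$ that is a multiple of $1/(100Q^2)$. For one of them, $\mathbb E\,\Phi(\mathcal G)\ge0.46$.

**Step 4: Replacing the Gaussian by waves.** By Theorem 4.1, $\Phi$ is a multilinear polynomial of degree at most $2Q$ in the means of the signs. This polynomial takes values in $[0,1]$ on $[-1,1]^{2N}$. We obtain two derivative bounds.

- By multilinearity, the first and mixed second derivatives of this polynomial are at most 1 in absolute value. Since $|\psi'|\le\lambda$ and $|\psi''|\le\lambda^2$, every second partial derivative of $\Phi$ is at most $\lambda^2$ in absolute value.
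- For any direction $v$, the function $t\mapsto\Phi(w+tv)$ is an exponential sum with frequencies at most $2Q\lambda\|v\|_\infty$. By Theorem 4.2, its third derivative is at most $(2Q\lambda\|v\|_\infty)^3$ in absolute value.

Let $w=R^{-1/2}(h_1+\dots+h_R)$, where the $h_j$ are independent waves. Following Lindeberg, replace them one at a time by independent copies of $\mathcal G$, and use Taylor's formula with a third-order remainder.

In each replacement, the terms of order zero and one have equal expectations. The second-order terms differ by at most $(2N)^2\lambda^2N^{-4}/R$. The remainders are $O(Q^3n^{3/2}R^{-3/2})$, because $\|h\|_\infty\le\sqrt2$ and $\mathbb E\|\mathcal G\|_\infty^3=O(n^{3/2})$. Summing over the replacements gives
$$|\mathbb E\,\Phi(w)-\mathbb E\,\Phi(\mathcal G)|=O\big(N^{-2}+Q^3n^{3/2}R^{-1/2}\big).$$
For a suitable $R=O(Q^6n^3)$, we get $\mathbb E\,\Phi(w)\ge0.4$.

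**Step 5: Simulating the queries.** Store the parameters of the $R$ waves. Any entry of $w$ can then be computed in time $R\cdot\mathrm{poly}(n)$.

Draw each sign by comparing its probability with a uniform $3n$-bit number attached to its position. This finite precision changes the joint law by $O(1/N)$. As in [23], take these numbers to be the values of a random polynomial of degree less than $2Q$ over $\mathbb F_{2^{3n}}$. They are $2Q$-wise independent, so by Theorem 4.1 the success probability is unchanged. Each quantum query is now a circuit of size $\mathrm{poly}(Q,d)$.

Run the algorithm. For each listed position of the form $\iota(\mathbf v)$, test whether every residual $b_r-\langle\mathbf a_r,\mathbf v\rangle$ lies in $[-d,d]$ modulo $q$. The secret passes this test.

For $\mathbf v\ne\mathbf s$, each residual is uniform on a coset of a subgroup containing $q/2$. It therefore lies in $[-d,d]$ with probability at most $1/2$. The probability that any wrong vector passes is at most $N2^{-m}$.

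We thus recover $\mathbf s$ with probability $0.4-o(1)$ in time $\mathrm{poly}(Q,d)$. Finally, $\log N/\log\log N=\Theta(d)$, which gives the last statement of the theorem. ∎

## Appendix B: Quantum-inspired classical algorithms

We prove Theorem 7.2 by the standard collision argument for hidden shifts (see [6]). It applies to quantum-inspired algorithms, because $\ell_2$ sampling reveals nothing about a string of signs.

Take $s$ uniformly at random, and fix the coins of an algorithm that runs in time $Q$. Its new queries are answered by independent uniform signs until it has queried both $x(t+s)$ and $z(t)$ for some $t$.

Couple this run with one in which all new answers are independent uniform signs. The second run does not depend on $s$. It determines at most $Q^2/4$ differences between a queried position of $x$ and a queried position of $z$, and a list of at most $Q$ candidates.

Unless $s$ is one of these differences, the two runs agree. The success probability is therefore at most $(Q^2/4+Q)/N$, which forces $Q=\Omega(\sqrt N)$. ∎
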